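# FREEZE: Near-Optimal Parallel Scheduling of Poisson Arrivals Away From Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler of parallelizable jobs must weigh finishing short jobs against using its servers efficiently. The heSRPT policy does this optimally when all jobs are present at time 0, have known sizes, and share the speedup function $k^p$. When jobs of general sizes arrive over time, near-optimal policies have been known only in limiting regimes.

We give an efficient approximation scheme for mean flow time under Poisson arrivals. Each job class has its own concave speedup function and its own finitely supported size distribution, so sizes may be known or unknown. We require that the instance have *slack* $\gamma>0$, a measure of distance from saturation. In time $f(\varepsilon,\gamma)$ times a fixed polynomial in the input size, we compute a policy within a factor $1+\varepsilon$ of the best non-anticipating policy.

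For speedups $k^p$ with exponents bounded away from 1, the slack is bounded below at every arrival rate. For Amdahl's law and for the preemptive M/G/$N$ queue, it is bounded below at loads bounded away from 1, for any number of servers. The function $f$ is very large.

## 1 Introduction

A data center must continually decide how to divide its servers among jobs that can run in parallel. Extra servers make a job faster, but with diminishing returns. Berg, Vesilo and Harchol-Balter [1] found the division that minimizes mean flow time for a batch of jobs with known sizes and a common speedup function $s(k)=k^p$. They listed three limitations of their model: jobs do not arrive over time, all jobs have the same speedup function, and that function is a power law.

This paper addresses all three. We ask whether one can efficiently compute a policy whose mean flow time under Poisson arrivals is within $1+\varepsilon$ of optimal. We prove that one can, for all instances that are bounded away from saturation in a sense defined below. For any fixed $p<1$, this covers the model of [1] at every arrival rate.

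### Prior Work

For a batch of jobs, Li, Ju, Eryilmaz and Shroff [2] extend heSRPT to a common smooth, strictly concave speedup function. For adversarial arrivals and speedup $k^p$, Vaze and Nair [3] give a competitive ratio depending only on $p$. Their bound is 345 for $1/3\le p\le 1/2$.

With Poisson arrivals, equal sharing (EQUI) is optimal if all jobs have the same speedup function and unknown sizes from one exponential distribution [4]. More general workloads have been treated asymptotically [5, 6]. The closest work is that of Li, Harchol-Balter and Berg [6], who give policies that become optimal as the number of servers and the arrival rate grow together. They note that the problem of [1] remains open with arrivals. Our warm-up adapts their lower bound and their fixed-width policy. Our main work concerns the case in which there are too few jobs for such averaging.

Even for jobs that cannot be parallelized, the optimal policy is unknown. In the M/G/$N$ queue, SRPT and the Gittins policy are optimal in the heavy-traffic limit under conditions on the size distribution [7, 8]. We know of no earlier approximation scheme for this queue at a fixed load. Optimal control of general queueing networks is provably intractable [9].

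Several of our tools are classical. We use insensitivity of symmetric queues [10], Erlang's method of phases, the deletion of cheap separating intervals [11], and the decomposition of controlled Markov chains by time scale [12]. Our freezing step resembles preemptive last-come-first-served. The idea of simulating a policy by staying better informed than it appears in approximation schemes for stochastic batches [13].

### Our Model

There are $N$ servers, treated as a divisible resource. Jobs of class $i$ arrive as a Poisson process of rate $\lambda_i$. Their sizes are independent copies of a positive random variable $X_i$ with finite support. A class $i$ job on $k$ servers is processed at rate $s_i(k)$. Each $s_i$ is continuous, concave and nondecreasing, with $s_i(0)=0<s_i(N)$.

The scheduler sees a job's class on arrival and learns its size on completion. Known sizes are modeled by using one class per size. Taking $s_i(k)=\min(k,1)$ gives the preemptive M/G/$N$ queue with time sharing.

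From now on an allocation, or *width*, is a fraction $\theta\in[0,1]$ of the system. We rescale $s_i$ and $X_i$ so that $s_i(1)=1$. By concavity, $s_i(c\theta)\ge c\,s_i(\theta)$ for $c\le1$, and $\theta/s_i(\theta)$ is nondecreasing. Let $\Lambda_i=\lambda_i\mathbb E[X_i]$ and $\Lambda=\sum_i\Lambda_i$.

A policy $P$ may use the whole past and may randomize. The system starts empty, and $m(t)$ is the number of jobs at time $t$. Define

$$J_P(T)=\frac1T\,\mathbb E\int_0^T m(t)\,dt,\qquad \mathrm{OPT}=\inf_P\,\liminf_{T\to\infty}J_P(T).$$

The *cost* of $P$ is $\limsup_T J_P(T)$. By Little's law, minimizing cost amounts to minimizing mean flow time. A policy can always act as if a job had received less service than it really has. If the job finishes in the meantime, its size is known and the policy can go on simulating it.

If every job runs at width $\theta$, the mean fraction of servers in use is

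$$U(\theta)=\sum_i\frac{\Lambda_i\,\theta}{s_i(\theta)}.$$

We call $\rho=U(0+)$ the *load*. This is the usual load when $s_i(k)=k$ for $k\le1$, and it is zero for pure power laws. Requiring the capacity constraint only on average gives the *fluid bound*

$$F=\inf\Big\{\sum_i\frac{\Lambda_i}{s_i(\theta_i)}\;:\;\sum_i\frac{\Lambda_i\theta_i}{s_i(\theta_i)}\le1,\ \ 0<\theta_i\le1\Big\}.$$

As in [6], $F\le\mathrm{OPT}$. Appendix A gives a proof.

**Definition.** An instance has **slack** $\gamma\in(0,1)$ if $U(1/K)\le1-\gamma$ for some positive integer $K\le(1+F)/\gamma$.

In words, a fraction $\gamma$ of the capacity can be spared by running a number of jobs comparable to $1+F$. We let $K$ denote the least such integer, which can be found by doubling and bisection. Note that $\Lambda\le F\le K$.

Let $x_{\min}$ and $x_{\max}$ be the extreme rescaled sizes. The input size $|I|$ is the total support size plus $\log(x_{\max}/x_{\min})+\log K$. An arithmetic operation or an evaluation of a speedup function counts as one step.

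### Why Arrivals Are Counter-intuitive

It is natural to run heSRPT on whichever jobs are present, but this is not near-optimal. Take $s(k)=k^{1/2}$. With $m$ jobs, heSRPT uses the widths $(2j-1)/m^2$, so its total service rate is at most $\frac{2\sqrt2}{3}\sqrt m+\sqrt2$. By Jensen's inequality, its cost is at least $\frac98(\Lambda-\sqrt2)^2$ for large $\Lambda$. Under EQUI, the stationary probability of $m$ jobs is proportional to $\Lambda^m/\sqrt{m!}$, and the mean is at most $\Lambda^2+1$. Thus at high arrival rates it is better to ignore sizes than to use heSRPT.

One might instead round the instance and solve a Markov decision process (MDP). However, the lifetime of one large job can span exponentially many small jobs, so a rounding error may delay a huge number of them. Also, even after rounding, there is a job type for every size scale. A state that lists $n$ jobs then takes a number of values that grows like $|I|^n$.

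### Contributions

- We give an efficient approximation scheme, FREEZE, for instances with Poisson arrivals and slack bounded below (Theorem 5).
- We show that this covers mixtures of power laws with exponents bounded away from 1, at all arrival rates. At loads bounded away from 1, it also covers Amdahl's law and the M/G/$N$ queue for all $N$ (Corollary 6).
- We show that, on such instances, either a fixed-width policy is near-optimal or the problem reduces to MDPs whose size depends only on $\varepsilon$ and $\gamma$ (Theorems 1–4).

## 2 A Warm-up: Crowded and Nearly Empty Systems

A *pool* with $h$ slots of width $\theta$ gives each of its $m$ jobs the width $\theta\min(1,h/m)$. By concavity, we may treat a class $i$ job as having requirement $X_i/s_i(\theta)$ and being served at rate $\min(1,h/m)$. We use the following result on symmetric queues [10, Section 3.3].

**Fact.** Suppose a pool has Poisson arrivals, independent and identically distributed requirements, and offered load $A<h$. Then it is stable, and the stationary probability of $m$ jobs is proportional to $A^m/\prod_{l=1}^m\min(l,h)$. In particular, the mean number of jobs is that of the M/M/$h$ queue, which is at most $A+A/(h-A)$.

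**Theorem 1.** *For $\varepsilon,\gamma\in(0,1)$ there is a computable $K_0$ with the following property. If an instance has slack $\gamma$, and either $\Lambda\le\varepsilon/2$ or $K\ge K_0$, then a policy of cost at most $(1+\varepsilon)F$ can be computed in $f(\varepsilon,\gamma)|I|^{O(1)}$ steps.*

*Proof.* If $\Lambda\le\varepsilon/2$, a single slot of width 1 has cost $\Lambda/(1-\Lambda)\le(1+\varepsilon)F$.

Otherwise let $\beta=\varepsilon\gamma^2/32$. Let $\Theta$ consist of $1/K$ and all numbers $(1+\beta)^l\beta/K$, for integers $l\geq0$, that are at most $1/(\beta K)$. Its cardinality is bounded in terms of $\beta$.

Start with feasible fluid widths whose objective is at most $F+1$. Call the left side of the fluid constraint the *usage*. We make four changes.

1. Lower every width above $1/(\beta K)$ to that value. Usage does not grow, and these classes now contribute at most $\beta K$ to the objective.
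2. Raise every width below $\beta/K$ to that value. The objective does not grow, and these classes now have usage at most $\beta(F+1)/K\le2\beta$.
3. Round each width down into $\Theta$. Usage does not grow, and the objective grows by a factor of at most $1+\beta$.
4. Reassign each job to width $1/K$ with probability $5\beta/\gamma$. Since $U(1/K)\le1-\gamma$, usage is now at most $1-3\beta$. The objective grows by at most $5\beta K/\gamma$.

Hence some random assignment of widths in $\Theta$ has usage at most $1-3\beta$ and objective at most $F+2+8\beta K/\gamma$. Finding the best such assignment is a fractional multiple-choice knapsack problem, which is solved greedily.

Let $A_\theta$ be the offered load assigned to width $\theta$. Give these jobs a pool with $\lceil(1+\beta)A_\theta\rceil$ slots. The pools occupy at most $1-2\beta+|\Theta|/(\beta K)$ of the system, which is at most 1 for large $K_0$. By the Fact, the cost is at most

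$$F+2+\frac{\varepsilon\gamma K}{4}+\frac{|\Theta|}{\beta}.$$

Slack gives $F\ge\gamma K-1$, so this is at most $(1+\varepsilon)F$ for large $K_0$. ∎

## 3 Minimizing Mean Flow Time

It remains to treat $K<K_0$ and $\Lambda>\varepsilon/2$. Here the fluid bound need not be tight, so we must compete with the optimal policy itself. On the other hand, a small additive error now suffices.

### 3.1 Overview of Our Results

We first limit the number of jobs. The **gated system** with cap $n$ has a gate that the policy may open or close. The gate must be closed when $n$ jobs are present, and jobs that arrive at a closed gate are lost. Cost accrues at rate

$$m(t)+Cn\cdot\mathbf 1\{\text{gate closed}\},\qquad C=4K3^K/\gamma^3 .$$

This rate is at most $B=(C+1)n$. We define $J_P(T)$ with this cost rate, and write $\mathrm{OPT}_n$ for the corresponding optimum.

**Theorem 2 (Gating).**

*(a) A policy for the gated system can be converted into a policy for the original system without increasing $J(T)$, for any $T$.*

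*(b) If $\sum_{n\le n_1}1/n\ge C/\varepsilon$, then $\min_{n\le n_1}\mathrm{OPT}_n\le(1+\varepsilon)\mathrm{OPT}$.*

Next we make job progress memoryless. Fix $\delta\le1/(2n)$ with $1/\delta$ an integer, and set

$$\mu_r=\delta^2x_{\min}(1+\delta^2)^{r-1},\qquad a_r=\mu_1+\dots+\mu_r,\qquad a_0=0.$$

Then

$$\mu_r=\delta^2(a_{r-1}+x_{\min}).\tag{1}$$

The **phase system** is the gated system in which a job of size $X$ is replaced by a job with $Z=\min\{r:a_r\ge X\}$ phases. Phase $r$ needs an independent exponential amount of work with mean $\mu_r$. The policy sees each phase end, and learns $Z$ when the job completes.

**Theorem 3 (Exponential Phases).** *A policy for either the gated system or the phase system can be converted into a policy for the other, increasing $J(T)$ by at most $6BK\delta$ for every $T$.*

The last step removes the dependence on the number of classes and size scales. From here on, $O(\cdot)$ hides computable constants that depend only on $K$, $\gamma$ and $n$. The exponent in $|I|^{O(1)}$ is always absolute.

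**Theorem 4 (Bounded Model).** *By solving one MDP whose size is bounded in terms of $K$, $n$ and $\delta$, one can compute a number $J_n^*$ and a policy for the phase system with cost at most $J_n^*+O(\delta)$. Every policy for the phase system has $\liminf_TJ(T)\ge J_n^*-O(\delta)$. The computation takes $f(K,n,\delta)|I|^{O(1)}$ steps.*

These theorems give our main result.

**Theorem 5 (Approximation Scheme).** *There is a computable function $f$ such that, given $\varepsilon,\gamma\in(0,1)$ and an instance with slack $\gamma$, one can compute in $f(\varepsilon,\gamma)|I|^{O(1)}$ steps a randomized policy of cost at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* By Theorem 1, we may assume $K<K_0$ and $\mathrm{OPT}\ge\Lambda>\varepsilon/2$. Choose the least $n_1$ allowed by Theorem 2(b). Apply Theorem 4 for each $n\le n_1$, and keep the $n$ with the smallest $J_n^*$. By Theorems 4, 3 and 2(b),

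$$J_n^*\le(1+\varepsilon)\mathrm{OPT}+O(\delta).$$

By Theorems 4, 3 and 2(a), we obtain a policy for the original system of cost at most $J_n^*+O(\delta)$. All hidden constants are bounded in terms of $\varepsilon$ and $\gamma$. Choose $\delta$ so that the two errors total at most $\varepsilon^2/2$. The cost is then at most $(1+2\varepsilon)\mathrm{OPT}$. Finally, replace $\varepsilon$ by $\varepsilon/2$. ∎

We call the resulting policy FREEZE. In the next statement, speedups are written in their original units.

**Corollary 6.** *Fix $p<1$ and $\rho_0<1$. A $(1+\varepsilon)$-optimal policy can be computed in $f(\varepsilon)|I|^{O(1)}$ steps in each of the following cases, where $f$ depends on the fixed parameters.*

1. *The speedups are $k^{p_i}$ with $0<p_i\le p$. The arrival rates and $N$ are arbitrary.*
2. *The load is at most $\rho_0$ and $N$ is arbitrary. Each speedup is $k^{p_i}$ or $\min(k,k^{p_i})$ with $0<p_i\le p$, or $\min(k,h_i)$, or Amdahl's law $k/(\phi_i+(1-\phi_i)k)$ with $0<\phi_i\le1$.*
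3. *The load is at most $\rho_0$ and $N$ is fixed. The speedups are arbitrary concave functions with $s_i(k)=k$ for $k\le1$.*

Corollary 6 is proven in Appendix B. We now prove Theorems 2, 3 and 4.

### 3.2 Freezing the System

Our conversions simulate one system inside another and occasionally stop the simulated clock. Each stop begins and ends at a stopping time, and arrivals during it are hidden from the simulation. By the strong Markov property, the simulation still sees the correct Poisson process. There is therefore never a backlog of arrivals to catch up on. Also, simulated time never exceeds real time.

To price a stop, we need a bound on busy periods that holds for all size distributions.

**Lemma 1.** *Send all arrivals to a pool with $K$ slots of width $1/K$. In a busy period started by a job of size $x$, the expected integral of the number of jobs is at most $2\cdot3^Kx/\gamma^3$.*

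*Proof.* The offered load is $A=KU(1/K)\le(1-\gamma)K$. Let $\nu(y)$ be the arrival rate of jobs with requirement $y$. Let $b(y)$ be the expected integral over a busy period started by such a job.

If $\pi_0$ is the stationary probability of an empty pool, these busy periods start at rate $\pi_0\nu(y)$. So the mean number of jobs is $\pi_0\sum_y\nu(y)b(y)$. Comparing with the Fact,

$$\sum_y\nu(y)b(y)=G(A),\qquad G(A)=\sum_{m\ge1}\frac{mA^m}{\prod_{l\le m}\min(l,K)}.$$

Now add a stream of jobs with requirement $y_0$ at a small rate $\nu_0$. Extra arrivals can only slow other jobs down, so no value of $b$ decreases. Applying the identity to both systems gives

$$\nu_0\,b(y_0)\le G(A+\nu_0y_0)-G(A).$$

Letting $\nu_0\to0$ yields $b(y_0)\le y_0G'(A)$. Since $\prod_{l\le m}\min(l,K)\ge K^m\cdot K!/K^K\ge K^m3^{-K}$, we have

$$G'(A)\le\frac{3^K}{K}\sum_{m\ge1}m^2(1-\gamma)^{m-1}\le\frac{2\cdot3^K}{K\gamma^3}.$$

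Finally, a class $i$ job of size $x$ has requirement $x/s_i(1/K)\le Kx$. ∎

*Proof of Theorem 2.* (a) Simulate the gated policy. When a job arrives at a closed gate, stop the clock and freeze all jobs present. Serve the new job and all further arrivals in the pool of Lemma 1. Resume when the pool is empty.

At most $n$ jobs are frozen, so the total number of jobs is at most $n+1\le2n$ times the number in the pool. A freeze started by a job of size $x$ thus has expected cost at most $4n3^Kx/\gamma^3$. While the gate is closed, work arrives at rate $\Lambda\le K$. Freezes therefore cost at most $Cn$ in expectation per unit of simulated closed time, which is what the gated system charges.

(b) Let $P$ be a policy for the original system. In the gated system, simulate $P$, and let $M(t)$ be the simulated number of jobs. Close the gate exactly when $M(t)\ge n$. While it is closed, feed the simulation fictitious arrivals with the correct distribution.

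This defines a legal policy $P_n$ with cost rate at most $M+Cn\mathbf 1\{M\ge n\}$. The law of the process $M$ does not depend on $n$. Let $\eta=\sum_{n\le n_1}1/n$, and average over $n$ with weights $1/(n\eta)$:

$$\sum_{n\le n_1}\frac{M+Cn\mathbf 1\{M\ge n\}}{n\eta}\le M+\frac{CM}{\eta}\le(1+\varepsilon)M.$$

So the weighted average of the $J_{P_n}(T)$ is at most $(1+\varepsilon)J_P(T)$. Take the lower limit in $T$, and then the infimum over $P$. ∎

### 3.3 Exponential Phases

*Proof of Theorem 3.* Couple a job of size $X$ with its phase version. Let $Y_r$ be the total work in its first $r$ phases, and define

$$D=\mu_Z+\max_{r\le Z}|Y_r-a_r|.$$

By (1), $\mu_Z\le2\delta^2X$ and $a_Z\le2X$. The variance of $Y_Z$ given $X$ is at most $\mu_Za_Z$. Doob's inequality therefore gives

$$\mathbb E[D\mid X]\le2\delta^2X+2\sqrt{\mu_Za_Z}\le6\delta X.$$

In both directions we simulate the given policy, copying its gate and its allocations. A *top-up* stops the simulated clock, closes the gate, and gives the whole system to one job. It costs at most $B$ per unit of work.

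To run a phase policy in the gated system, sample the phase lengths privately. When a simulated job ends phase $r$, top up the real job until it has received $a_r$ service or has completed. This reveals whether $Z=r$, which is all that the simulation needs. The job's top-ups total at most $\max_{r\le Z}(a_r-Y_r)^+\le D$.

To run a gated policy in the phase system, act whenever an unfinished simulated job reaches attained service $a_{r-1}$, including on arrival. Top up the real job until it has ended phase $r$. If $Z=r$, sample $X$ from its conditional law given the class and $Z$. Otherwise we know that $X>a_r$. Either way, the simulation can proceed up to attained service $a_r$. The top-ups total at most $\max_{r\le Z}(Y_r-a_{r-1})^+\le D$.

In both cases, whenever the clock is running, every real job is also present in the simulation. The expected extra cost up to time $T$ is at most $B\cdot6\delta\Lambda T$, and $\Lambda\le K$. ∎

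### 3.4 Grouping Phases Into Levels

We now turn to Theorem 4. The *volume* of phase $r$ is $\mu_r\sum_i\lambda_i\Pr(Z_i\ge r)$, the rate at which work for that phase arrives. Since $a_Z\le2X$, the total volume is at most $2K$.

Let $w$ be the least integer with $(1+\delta^2)^w\ge\delta^{-5}$. Let $R$ be the least multiple of $w$ that bounds every value of $Z$.

**Lemma 2.** *One can compute disjoint intervals of phases $I_1<\dots<I_L$ in $\{1,\dots,R\}$, called levels, with the following properties. Write $v_g=\mu_{\min I_g}$ and $u_g=a_{\max I_g}$.*

1. *$L=O(\delta^{-2})$.*
2. *The phases outside all levels have total volume $O(\delta^2)$.*
3. *$u_g\le\delta^3v_{g+1}$ for all $g<L$.*
4. *Each level is either **light**, with volume at most $\delta^2$, or **short**, with $O(w\delta^{-4})$ phases.*

*Proof.* Cut the phases into blocks of $w$. Mark a block if the running total of volume reaches a new multiple of $\delta^2$ within it. Call a block cheap if its volume is at most $\delta^4$. At most $2K\delta^{-2}$ blocks are marked, and at most $2K\delta^{-4}$ are not cheap.

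For each marked block, delete the nearest cheap block strictly to its left and the nearest strictly to its right, where these exist. The levels are the maximal runs of remaining blocks. Properties 1 and 2 follow at once.

A level with no marked block is light. Any other level consists of a marked block and of blocks that are not cheap, and we declare it short. Finally, if $I_g$ ends at phase $r$, then (1) gives

$$v_{g+1}\ge(1+\delta^2)^w\mu_{r+1}\ge\delta^{-3}u_g.\qquad∎$$

The *level of a job* is the last level whose first phase the job will reach, if there is one. The scheduler need not know it. A light level may span very many size scales, and we next collapse it to a single scale.

### 3.5 The Bounded Model

The *speed type* $\sigma$ of class $i$ lists the values $s_i(\theta)$ for $\theta\in\{0,\delta,2\delta,\dots,1\}$, rounded down to multiples of $\delta$. The **model** is a gated system with cap $n$ and the following job types.

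- **Short levels.** For a class $i$ and a short level $g$, consider the probabilities $\Pr(Z_i=r\mid Z_i\ge r,\text{ level }g)$ for $r\in I_g$, taken to be 1 where undefined. Round them up to multiples of $\delta v_g/u_g$, capping at 1. A type consists of $g$, a speed type, and this rounded list. Its jobs pass through the phases of $I_g$. They leave after each phase with the listed probability, and certainly after the last. The type's arrival rate is the total rate of level $g$ jobs whose class yields this type.

- **Light levels.** A type consists of a light level $g$ and a speed type $\sigma$. Its jobs have one exponential phase of mean $v_g$. Its arrival rate is $W/v_g$, where $W$ is the volume brought to $I_g$ by jobs of level $g$ and speed type $\sigma$.

A model job of level $g$ has mean work between $v_g$ and $u_g$. Work arrives to the model at total rate at most $2K$.

A state $S$ is a multiset of at most $n$ pairs, each a type and a phase. An action sets the gate and assigns widths $\theta_j$ that are multiples of $\delta$ and sum to at most 1. Job $j$ is then served at rate $\sigma_j(\theta_j)$.

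On a short level, $u_g/v_g\le\delta^{-2}(1+\delta^2)^{|I_g|}$. Hence the numbers of states and actions are bounded in terms of $K$, $n$ and $\delta$. Since $R=O(w+\delta^{-2}\log(2x_{\max}/x_{\min}))$, the model can be built within the time claimed in Theorem 4.

Let $V(S)$ be the model's optimal discounted cost at discount rate $\xi=\delta/a_R$. It can be computed by enumerating the stationary policies. Set

$$J_n^*=\xi V(\emptyset)\le B.$$

Suppose job $j\in S$ is in a phase of mean $\mu$. Let $S^j$ be the random state just after that phase ends. Define the *price* of $j$ as

$$q_j(S)=\frac{V(S)-\mathbb E\,V(S^j)}{\mu}.$$

**Lemma 3.** *We have $0\le q_j(S)\le B$. Consequently, removing a job lowers $V$ by an amount between $0$ and $B$ times the job's mean remaining work.*

*Proof.* From $S$, one may close the gate and serve $j$ at rate 1 until its phase ends. Since $V\ge0$, this gives $V(S)\le B\mu+\mathbb E\,V(S^j)$.

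From $S^j$, one may simulate the optimal policy for $S$. The simulation uses a fictitious copy of the phase and is told its outcome when the copy ends. This costs no more, so $\mathbb E\,V(S^j)\le V(S)$.

Iterating over the job's remaining phases gives the last statement. ∎

For a state $S$, service rates $y=(y_j)$ and a legal gate position, define

$$H=|S|+Cn\mathbf 1\{\text{closed}\}+\mathbf 1\{\text{open}\}\sum_\tau\lambda_\tau\big[V(S+\tau)-V(S)\big]-\sum_{j\in S}y_jq_j(S).\tag{2}$$

Here $\lambda_\tau$ is the arrival rate of type $\tau$, and $S+\tau$ is $S$ with a new job of that type. The Bellman equation says that the minimum of $H$ over model actions is $\xi V(S)$. By Lemma 3, this minimum is $J_n^*+O(\delta)$. Let $\theta^*(S)$ be the widths of a minimizing action.

**Lemma 4.** *For each $j\in S$, let $s_j$ be a speedup function with speed type $\sigma_j$.*

*(a) If $y_j\le s_j(\theta_j)+\delta$ for some widths with $\sum_j\theta_j\le1$, then $H\ge J_n^*-O(\delta)$.*

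*(b) If the gate is as in the minimizing action and $y_j=s_j\big((1-n\delta)\theta_j^*(S)+\delta\big)$, then $H\le J_n^*+O(\delta)$.*

*Proof.* For (a), round $(1-n\delta)\theta_j$ up to a multiple $\theta'_j$ of $\delta$. These widths sum to at most 1, and $\sigma_j(\theta'_j)\ge y_j-(n+2)\delta$. For (b), we have $y_j\ge\sigma_j(\theta^*_j)-n\delta$. Both claims now follow because prices lie in $[0,B]$. ∎

Let $S_{\ge g}$ and $S_{>g}$ denote the jobs of $S$ with level at least $g$ and greater than $g$. Define $H_0$ as in (2), but evaluate each arrival term and price of level $g$ at $S_{\ge g}$ in place of $S$. If all $y_j\le2$, then

$$|H-H_0|=O(\delta).\tag{3}$$

Indeed, events of level $g$ occur at total rate $O(1/v_g)$. By Lemma 3, dropping the jobs below level $g$ changes $V$ by at most $Bn\,u_{g-1}$. The total error is $\sum_{g\geq2}O(u_{g-1}/v_g)=O(L\delta^3)=O(\delta)$.

### 3.6 A Scale-Free Potential

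We now compare the model with the phase system. Throughout this section, the phase system is run by any non-anticipating rule that respects the cap and serves every job at a rate in $[\delta,2]$.

A job is *stray* if it has no level, or if its current phase lies outside its own level. A time is *clean* if no job is stray and no two jobs have the same light level.

**Lemma 5.** *The expected fraction of $[0,T]$ that is not clean is $O(\delta)$.*

*Proof.* A stray job is either in a deleted phase or in a level below its own. Deleted phases have volume $O(\delta^2)$. A job of level $g$ has mean work at most $u_{g-1}\le\delta^3a_Z$ in lower levels. So stray work arrives at rate $O(\delta^2)$. It is served at rate at least $\delta$, and hence occupies an $O(\delta)$ fraction of time.

At any other unclean time, some job is inside a light level, and it found another job of that level present when it arrived. At most $n$ levels are represented at any moment, and each light level has volume at most $\delta^2$. Such work therefore arrives at rate at most $n\delta^2$. It also occupies an $O(\delta)$ fraction of time. ∎

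For the analysis only, reveal each job's level when it arrives, and also reveal its $Z$ if the level is light.

Map the phase system to a model state $S$ as follows. Include every job that has a level and still has a phase to complete in that level. Give it the model type determined by its class and level. A job of a short level keeps its current phase, or is placed in the level's first phase if it has not reached the level yet.

For a job $j$ of a light level $g$, let $R_j$ be the sum of $\mu_r$ over the phases in $I_g$ that it has yet to complete. Define $\Phi=\sum_g\Phi_g$, where

$$\Phi_g=\begin{cases}V(S_{\ge g})-V(S_{>g})&\text{if $g$ is short},\\[4pt]\displaystyle\sum_{j\in S\text{ of level }g}\frac{R_j}{v_g}\big[V(S_{>g}+j)-V(S_{>g})\big]&\text{if $g$ is light}.\end{cases}$$

Thus a job in a light level pays the model's price per unit of work, whatever its actual scale. By Lemma 3, $0\le\Phi_g\le Bn\,u_g$. The *drift* of $\Phi$ is its expected rate of change given the past and the revealed information.

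**Lemma 6.** *The drift of $\Phi$ is always $O(1)$ in absolute value. At clean times, the cost rate plus the drift equals $H+O(\delta)$.*

*Proof.* The term $\Phi_g$ changes only at arrivals and phase completions of jobs of level at least $g$. Events that change $S_{>g}$ occur at rate $O(1/v_{g+1})$, and each changes $\Phi_g$ by $O(u_g)$. Summed over $g$, they contribute $O(L\delta^3)=O(\delta)$. It remains to find the effect of level $g$ events on $\Phi_g$. Phase completions of stray jobs have no effect.

Suppose $g$ is short. Arrivals contribute exactly the level $g$ arrival terms of $H_0$. A job $j$ inside the level contributes $-y_jq_j(S_{\ge g})$, apart from the rounding of its probability of leaving. By Lemma 3, the rounding changes this by at most

$$\frac2{v_g}\cdot\frac{\delta v_g}{u_g}\cdot Bu_g=O(\delta).$$

Suppose $g$ is light. A job $j$ in phase $r\in I_g$ ends the phase at rate $y_j/\mu_r$, and $R_j$ then falls by $\mu_r$. Its contribution is

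$$-\frac{y_j}{v_g}\big[V(S_{>g}+j)-V(S_{>g})\big].$$

This equals $-y_jq_j(S_{\ge g})$ when $j$ is the only job of its level. By the choice of the model's arrival rates, arrivals at an open gate contribute

$$\sum_{\tau\text{ of level }g}\lambda_\tau\big[V(S_{>g}+\tau)-V(S_{>g})\big].$$

This matches $H_0$ if $S$ has no job of level $g$. Otherwise, both this sum and its counterpart in $H_0$ lie in $[0,B\delta^2]$, and there are at most $n$ such levels.

By Lemma 3, each job contributes $O(1)$ and all arrivals together contribute at most $2KB$. This proves the first claim. At a clean time, $|S|$ is the true number of jobs and the terms match those of $H_0$ up to $O(\delta)$. The second claim follows from (3). ∎

*Proof of Theorem 4.* Since $\Phi$ is bounded, the time average of its expected drift tends to zero. Therefore

$$J(T)=\frac1T\,\mathbb E\int_0^T(\text{cost rate}+\text{drift})\,dt+o(1).\tag{4}$$

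For the lower bound, take any policy for the phase system. Give every job a free additional service rate $\delta$. The policy can ignore this by simulating the slower jobs, so its cost does not increase. All rates now lie in $[\delta,2]$ and satisfy the hypothesis of Lemma 4(a). Lemmas 4(a), 5 and 6, together with (4), give $\liminf_TJ(T)\ge J_n^*-O(\delta)$.

For the upper bound, use the following policy.

- If some job is in a deleted phase, close the gate and share the servers equally.
- Otherwise, presume that each job's level is the one containing its current phase, and form the corresponding model state. Use the gate of the minimizing action, and give job $j$ the width $(1-n\delta)\theta_j^*+\delta$.

This policy uses only observable information and respects the cap. It serves every job at rate at least $s_j(\delta)\ge\delta$. At clean times the presumed state equals $S$. Lemmas 4(b), 5 and 6, together with (4), bound its cost by $J_n^*+O(\delta)$. ∎

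## 4 Discussion

### 4.1 What Is FREEZE Doing?

In a crowded system, FREEZE assigns each job a fixed width. In the main case, it manages a bounded number of jobs by table lookup. When an arrival does not fit its plan, it suspends those jobs, clears one busy period, and continues from the same state. Lemma 1 shows that the cost of an interruption is proportional to the work that caused it. This is why rounding errors do not spread across size scales.

The table is small because of a property related to the size-invariance of heSRPT. A job in a light level rarely meets another job of comparable size. It sees much larger jobs as static, and much smaller jobs only through their average effect. Its price per unit of work can then be chosen independently of its size. Detailed size information is needed only on the boundedly many short levels.

### 4.2 Limitations

The function $f$ involves several nested exponentials. Theorem 5 therefore establishes approximability, and does not by itself give a practical scheduler or a closed form for the optimum.

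Our running time is not uniform as the slack tends to zero. In particular, we do not obtain a scheme for the M/G/$N$ queue that is uniform as $\rho\to1$. We also assume equal job weights, free reallocation, and Poisson arrivals. The last assumption is essential to the freezing argument.

## 5 Conclusion

We have shown that mean flow time for parallelizable jobs with Poisson arrivals admits an efficient approximation scheme whenever the slack is bounded below. The scheme allows many speedup functions and both known and unknown sizes. It covers the power-law model of heSRPT, for each fixed exponent, at every arrival rate. It also covers the preemptive M/G/$N$ queue at every fixed load below 1.

## Appendix A: Proof of the Fluid Bound

Let $P$ satisfy $\liminf_TJ_P(T)=J<\infty$, and take $T_l\to\infty$ with $J_P(T_l)\to J$. By averaging, some $T\in[T_l-T_l^{2/3},T_l]$ has $\mathbb E\,m(T)\le T_l^{1/3}J_P(T_l)$. Along these horizons, $J_P(T)\to J$ and the expected unfinished work is $o(T)$.

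Pass to a subsequence on which the expected time averages of the number of class $i$ jobs and of their total width converge. Call the limits $m_i$ and $z_i$. Then $\sum_im_i=J$ and $\sum_iz_i\le1$.

Class $i$ work is completed at limiting rate $\Lambda_i$. Jensen's inequality gives $\Lambda_i\le m_is_i(\theta_i)$, where $\theta_i=z_i/m_i\in(0,1]$. Hence $\Lambda_i/s_i(\theta_i)\le m_i$ and $\Lambda_i\theta_i/s_i(\theta_i)\le z_i$. Summing over $i$ shows that $F\le J$. ∎

## Appendix B: Proof of Corollary 6

It suffices to bound the slack from below. In case 3, $U(1/N)=\rho$, so the instance has slack $\min(1-\rho_0,1/(2N))$. Case 1 is contained in case 2, since its load is zero.

For case 2, let $e_i(\theta)=\theta/s_i(\theta)$. In the original units, the four families have $k/s_i(k)$ equal to

$$k^{1-p_i},\qquad\max(1,k^{1-p_i}),\qquad\max(1,k/h_i),\qquad\phi_i+(1-\phi_i)k.$$

Each of these satisfies

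$$e_i(c\theta)\le e_i(0+)+c^{1-p}e_i(\theta)\qquad(0<c\le1),\tag{5}$$

and (5) is unaffected by rescaling. In particular $U(\theta)\le\rho_0+\theta^{1-p}\Lambda$, so $F$ is finite.

Take feasible fluid widths $\theta_i$ with objective at most $F+1$. If $\theta\le c\theta_i$, then (5) bounds $e_i(\theta)$ by $e_i(0+)+c^{1-p}e_i(\theta_i)$. Otherwise,

$$e_i(\theta)\le\frac{\max(\theta,\theta_i)}{s_i(\theta_i)}\le\frac{\theta}{c\,s_i(\theta_i)}.$$

Multiplying by $\Lambda_i$ and summing gives

$$U(\theta)\le\rho_0+c^{1-p}+\frac{\theta(F+1)}c.$$

Choose $c$ with $c^{1-p}=(1-\rho_0)/4$, and let $K'=\lceil4(F+1)/(c(1-\rho_0))\rceil$. Then $U(1/K')\le1-(1-\rho_0)/2$. Hence the instance has slack $\gamma=c(1-\rho_0)/5$, which depends only on $p$ and $\rho_0$.

The bound $U(\theta)\le\rho_0+\theta^{1-p}\Lambda$ also shows that $\log K$ is at most a constant times $\log(2+\Lambda)$. ∎
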